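# Slow Retrieval in Dense Associative Memory: Every Small Network Is Embedded Next to a Stored Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense Associative Memory (DAM) of order $n$ stores $\Theta(N^{n-1})$ random patterns if a small fraction of errors is tolerated. A recent algorithmic analysis proposes that, up to this loading, retrieval from every cue in the basin ends within $O(\log N)$ sweeps. We show that for every $n\ge3$ such a guarantee stops at loading of order $N^{n-1}/\log N$. Above this order, and in particular at every small positive load $p/N^{n-1}$, some cues close to a stored pattern need $N^{1/3-\delta}$ sweeps to reach any equilibrium.

This follows from a structure theorem. With high probability, every network of order at most $n-1$ with polynomially small size and weights occurs next to the stored pattern. Some set of neurons follows the dynamics of that network while all other neurons remain stable. The order $n-1$ is optimal. For $n\ge4$ we deduce that synchronous retrieval has cycles of length $\exp(N^{1/10-\delta})$. All proofs are given in the appendix.

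## 1 Introduction

A DAM of order $n$ [1] stores patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ in the potential
$$F(x)=-E(x)=\frac1{N^{n-1}}\sum_{\mu=1}^p\langle\xi^\mu,x\rangle^n .$$
Retrieval repeatedly sets one neuron to the value that maximizes $F$. This is best-response dynamics in a potential game, so it ends at a pure Nash equilibrium.

Gaikwad [2] asks how long this takes when an adversary chooses the cue. That paper states a bound of $O(\log N)$ sweeps for loadings up to order $N^{n-1}$. The proof uses an interference assumption that is argued for random patterns only when $p=O(N^{n-1}/(\log N)^n)$. The polylogarithmic gap and the cycles of synchronous dynamics are left open.

At $p=\Theta(N^{n-1})$ a random pattern is not itself a fixed point. The meaningful question is therefore whether every nearby cue quickly reaches some equilibrium. We show that the answer is no, however small the load, and we locate the transition up to a constant factor. The reason is that the choice of cue lets an adversary program the network.

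## 2 Related Work

The closest result is due to Komlós and Paturi [3], for $n=2$. They prove fast correction of worst-case errors when $p<N/(4\log N)$. At small linear load they prove a fast approach to a small neighborhood of the pattern, which does not bound the time to termination. Newman [4] proves energy barriers at $p=\Theta(N^{n-1})$. Exact storage and random errors in higher-order networks are treated in [5, 6]. Dynamical mean-field theory describes typical cues for a bounded number of steps [7] and indicates slow relaxation near the retrieval boundary [8].

Slow convergence is classical for networks with designed weights [9, 10]. Our weights are Hebbian and our patterns are random, so only the cue can be chosen. Synchronous cycles in symmetric pairwise networks have length at most two [11].

States in which every spin has a stability margin exist in the Sherrington–Kirkpatrick model without a field [12, 13], and low-degree algorithms cannot find them [14]. Annealed counts in a field appear in [15]. These works do not prescribe the dynamics on the remaining spins.

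Several ideas in our proof are borrowed. Lemma 4 is a weak form of the $T^2$ entropy law predicted in [16], and its proof uses approximate integration by parts as in [17]. Proposition 5 uses a thermal version of Ekeland's principle [18] and Dudley's chaining [19]. Lemma 6 uses Lindeberg's method as in [20]. Correcting errors in successive rounds of fresh randomness resembles the method of Kim and Roche [21].

## 3 Problem Formulation

### 3.1 Model and Updates

The order $n\ge3$ is fixed, and the patterns are independent and uniform. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We write $\operatorname{dist}$ for Hamming distance and $x_A=\prod_{i\in A}x_i$ for monomials.

The local field is
$$\partial_iF(x)=\tfrac12\big(F(+1,x_{-i})-F(-1,x_{-i})\big).$$
An update sets $x_i$ to its sign and leaves $x_i$ unchanged on a tie, as in [2, Appendix A]. An **asynchronous sweep** consists of $N$ updates of uniformly random neurons. A **synchronous step** updates all neurons at once.

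### 3.2 Embedded Networks

A **network** of size $L$, order $k$ and weight $K\in\mathbb N$ is a potential
$$G(\sigma)=\sum_{1\le|A|\le k}G_A\sigma_A,\qquad \sigma\in\{\pm1\}^L,$$
with integer coefficients and $\sum_{A\ni a}|G_A|\le K$ for every $a$. Put $M=KL^{k-1}$. The network is **$\delta$-admissible** if
$$2\le k\le n-1,\qquad LM^2\le N^{1-\delta},\qquad K^2M^{n-2}\le N^{n-k}.\tag{1}$$
For $\delta<1/10$ this includes every network of order at most $n-1$ with $K,L\le N^{1/n^2}$.

A **face** is obtained by fixing all neurons outside a set $I=\{i_1<\dots<i_L\}$. It **carries** $G$ if there is $\theta>0$ such that every state $x$ of the face satisfies
$$x_j\,\partial_jF(x)\ge N^{-\delta}\quad(j\notin I),\qquad \big|\theta^{-1}\partial_{i_a}F(x)-\partial_aG(x|_I)\big|\le\tfrac12\quad(a\le L).$$
No update schedule leaves such a face. Since $\partial_aG$ is an integer, the neurons of $I$ make exactly the decisions of $G$ whenever $G$ has no tie.

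## 4 Main Results

There is $\rho_0=\rho_0(n)>0$ for which the following holds. Given $\rho\in(0,\rho_0]$ and $\delta\in(0,1/10)$, the theorems below are valid with positive constants $c_0(n)$, $C_0(n,\delta)$ and $\alpha(n,\rho)$. The high-loading range is
$$C_0\,\frac{N^{n-1}}{\log N}\le p\le\alpha N^{n-1}.\tag{2}$$

**Theorem 1 (Embedded Networks).** Assume (2). W.h.p., simultaneously for all $\delta$-admissible networks $G$, there are at least $\exp(N^{1-\delta})$ disjoint faces that carry $G$ and lie within distance $\rho N$ of $\xi^1$.

**Theorem 2 (Convergence Time).**

(a) Let $p\le c_0N^{n-1}/\log N$. W.h.p., from every cue within distance $\rho N$ of $\xi^1$, the dynamics reaches $\xi^1$ within $\lceil4\log N\rceil$ asynchronous sweeps with probability $1-o(1)$, and stays there.

(b) Assume (2). W.h.p., there is a cue within distance $\rho N$ of $\xi^1$ from which, with probability $1-o(1)$, the dynamics needs at least $N^{1/3-\delta}$ sweeps to reach an equilibrium. This holds for asynchronous sweeps, for sweeps in independent random orders, and for synchronous steps.

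**Theorem 3 (Synchronous Cycles).** Assume (2) and $n\ge4$. W.h.p., the synchronous dynamics has a cycle of length at least $\exp(N^{1/10-\delta})$ that stays within distance $\rho N$ of $\xi^1$.

By symmetry and Markov's inequality, each statement holds w.h.p. for all but $o(p)$ of the stored patterns. Theorem 2(a) adapts the argument of [3] and is included to locate the transition.

## 5 Analytical Framework

After changing signs we may assume $\xi^1=\mathbf 1$. Let $m(x)=\langle\mathbf 1,x\rangle/N$, and let $\mathcal B$ be the ball of radius $2\rho N$ around $\mathbf 1$. We use the scales
$$t=N^{-\delta/(100n)},\qquad \kappa=t^{-1/100},\qquad \lambda=t^7 .$$

A group $\mathcal P$ of non-target patterns has **strength** $\epsilon=(|\mathcal P|/N^{n-1})^{1/2}$. Its contribution to $F$, minus the constant mean, is denoted $W_{\mathcal P}$. We also set
$$\partial_A=\prod_{i\in A}\partial_i,\qquad \nabla_A=N^{(|A|-1)/2}\partial_A .$$

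Under (2), split the non-target patterns into a **reserve** $\mathcal P_1$ of strength $\epsilon_0=\lambda\kappa^{-2}$ and a **bulk** $\mathcal P_0$. Up to a constant,
$$F=H+W_{\mathcal P_1},\qquad H=Nm^n+W_{\mathcal P_0}.$$
We first find many near-equilibria of $H$. We then show that, at some of them, the reserve supplies any small correction that we prescribe.

### 5.1 Low-Temperature View

Let $\mathcal P_*$ be an independent auxiliary group of strength $t^6$, and put $H^+=H+W_{\mathcal P_*}$.

**Lemma 4 (Few Low-Energy States).** Let $1\le\beta\le t^{-7}$, $0\le\beta'\le\beta/\kappa$ and $a\ge0$. Draw $z\in\mathcal B$ with probability proportional to $e^{\beta'H^+(z)}$, and put $V(x)=\beta H(x)-a\operatorname{dist}(x,z)$. Then w.h.p.
$$\sum_{x\in\mathcal B}e^{V(x)-\max_{\mathcal B}V}\le\exp(\kappa N/\beta^2).$$

### 5.2 Near-Equilibria

Adding patterns raises the maximum of the potential, so the near-maximizers of $H$ form a wide set. By Lemma 4 they are few, so this width must come from states that are far apart.

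**Proposition 5 (A Large Separated Family).** W.h.p. over $\mathcal P_0$, there are $d\ge Nt^5$ and a set $\mathcal X$ of states within distance $\rho N/2$ of $\mathbf 1$ such that:

- distinct members are at distance at least $d$;
- $N^2t^{12}\kappa^{-3}/d\le\log|\mathcal X|\le Nt^7$;
- each $x\in\mathcal X$ has $x_i\partial_iH(x)\ge-2\lambda\log N$ for all $i$, and $x_i\partial_iH(x)\ge\lambda$ for all but $\kappa^2Nt^{14}$ neurons.

### 5.3 Adversarial Steering

Let $\mathcal A=\{A\subseteq[N]:1\le|A|\le n-1\}$. For vectors, $|\cdot|$ is the Euclidean norm.

**Lemma 6 (Steering).** Let $\mathcal X\subseteq\mathcal B$ have pairwise distances at least $d\ge Nt^5$, with
$$N^2t^{12}\kappa^{-4}/d\le\log|\mathcal X|\le Nt^7 .$$
Let $t^{-2}\le Q\le\sqrt N\,t^7\kappa^5$. For each $x\in\mathcal X$ fix $u^x\in\mathbb R^{\mathcal A}$ with $|u^x|\le Q$ and at most $Nt^{13}$ nonzero entries. Let $\mathcal P$ be a fresh group of $q\ge(Q^2t^{-6})^{n-1}$ patterns, of strength $\epsilon\le1$.

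With probability at least $1-\exp(-t^2Q^2)$, at least $|\mathcal X|^{1/2}$ members $x$ satisfy
$$\big(\epsilon^{-1}\nabla_AW_{\mathcal P}(x)\big)_{A\in\mathcal A}=u^x+b'+b'',$$
where $b'$ has at most $Q^2$ nonzero entries, $|b'|\le Q\kappa^{-2}$ and $|b''|_\infty\le\kappa$.

The error $b'$ has the same form as the request $u^x$ and is polynomially smaller. A bounded number of rounds therefore suffices.

## 6 Game-Theoretic Interpretation

Theorem 1 says that the DAM game contains a copy of every binary potential game whose potential is admissible and has no ties. The copy has the same best responses, and no outside player wants to move, whatever the inside players do. The restriction on the order is necessary.

**Proposition 7 (Optimality of the Order).** Let $N$ be large and $L\ge\log N$. For any patterns, some network of size $L$ and order $n$ with coefficients in $\{0,\pm1\}$ is carried by no face.

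*Proof.* Consider the $2^{\binom Ln}$ networks with $G_A=\pm1$ for $|A|=n$ and no other terms. If a face carries $G$, the nonconstant coefficients of $F/\theta$ on that face are within $1/2$ of those of $G$. The degree-$n$ coefficients of $F$ do not depend on the fixed neurons, so $I$ determines $G$. There are at most $N^L<2^{\binom Ln}$ choices of $I$. ∎

## 7 Positioning Against Gaikwad (2026)

Random patterns satisfy the separation assumption of [2] w.h.p. throughout the range (2). Within distance $\rho N$ of $\xi^1$, the target overlap is at least $1-2\rho$ and all other overlaps are at most $2\rho+o(1)$ in absolute value. By Theorem 2(b), separation alone therefore does not give logarithmic convergence, even to an equilibrium other than the pattern.

| Property | Gaikwad (2026) | This work |
|---|---|---|
| Logarithmic time for random patterns | Argued for $p=O(N^{n-1}/(\log N)^n)$ | Proved for $p\le c_0N^{n-1}/\log N$ |
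| Larger loading | Conditional on an interference bound | At least $N^{1/3-\delta}$ sweeps from some cues |
| Synchronous updates | Open | Cycles of length $\exp(N^{1/10-\delta})$ for $n\ge4$ |
| Game structure | Exact potential game | Contains every admissible network |

## 8 Conclusion

The worst-case retrieval time of DAM changes from logarithmic to polynomial at loading of order $N^{n-1}/\log N$. Beyond that loading, the neighborhood of a typical memory reproduces the dynamics of every small network of lower order.

The results have limits. They concern termination from worst-case cues, and the overlap is already high during the slow phase. We prove no lower bound for typical cues and give no efficient way to find slow ones. The exponent $1/3$ and the constants $c_0,C_0$ are not claimed to be optimal. The case $n=2$ is not covered, because there the pairwise couplings do not depend on the state.

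## Appendix A: Proofs of Main Results

Constants $C,c>0$ depend only on $n$, and $N$ is large. We take $\rho_0\le1/40$ and $\alpha\le1/2$. Group sizes are rounded down. This changes strengths by a factor $1-o(1)$, which we ignore.

### A.1 Notation and Local Field Decomposition

For functions of a uniform pattern $\xi$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The centered version of $N^{-n/2}\langle\xi,x\rangle^n$ is
$$\phi_x(\xi)=\sum_{1\le|S|\le n}c_{|S|}N^{-|S|/2}x_S\xi_S,\qquad 0\le c_j\le C,\quad c_n=n!.$$
Put $f_{A,x}=N^{|A|/2}\partial_A\phi_x$, with derivatives taken in $x$. For a vector $w$ indexed by sets, put $f_{w,x}=\sum_Aw_Af_{A,x}$. Vectors in $\mathbb R^N$ are indexed by singletons.

For a group $\mathcal P$ of $q$ patterns and strength $\epsilon$, let $Z(f)=q^{-1/2}\sum_{\mu\in\mathcal P}f(\xi^\mu)$. Then
$$W_{\mathcal P}(x)=\epsilon\sqrt N\,Z(\phi_x),\qquad\nabla_AW_{\mathcal P}(x)=\epsilon Z(f_{A,x}).$$
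Each $S$ has at most $2^n$ subsets, so Parseval's identity gives
$$\|f_{w,x}\|\le C|w|,\qquad\|f_{w,x}-f_{w,x'}\|\le C|w|\sqrt{\operatorname{dist}(x,x')/N}.\tag{3}$$
If $y$ is multilinear and homogeneous of degree $n$, then
$$\langle y,\phi_x\rangle=n!\,N^{-n/2}y(x),\qquad\langle y,f_{A,x}\rangle=n!\,N^{-(n-1)/2}\nabla_Ay(x).\tag{4}$$

Call a mean-zero variable $f$ **tame** if $\|f\|_{L^j}\le8j^{n/2}\|f\|$ for all $j\ge2$. Hypercontractivity [22, Ch. 9] gives $\|f\|_{L^j}\le j^{n/2}\|f\|$ for polynomials of degree at most $n$ in uniform signs.

**Lemma 8.** If $f$ is tame, $q\le N^n$ and $s\ge\log N$, then with probability at least $1-2e^{-s}$,
$$Z(f)\le\|f\|\big(\sqrt{2s}+Cs^{n/2}q^{-1/2}\big).$$

*Proof.* Let $\|f\|=1$. The moment bounds give $\mathbb E\exp(2c|f|^{2/n})\le C$. Hence, for a large constant $C'$, the variable $f'=\min(f,C's^{n/2})$ agrees with $f$ on all $q$ samples with probability at least $1-e^{-s}$.

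For $0\le\vartheta\le\vartheta_0=c's^{1-n/2}$ with $c'$ small, we have $\vartheta f'\le c|f|^{2/n}$. Thus $\mathbb Ee^{\vartheta f'}\le1+\vartheta^2/2+C\vartheta^3$. With probability at least $1-e^{-s}$, the sum of the $q$ samples of $f'$ is then at most $s/\vartheta+q\vartheta/2+Cq\vartheta^2$. Take $\vartheta=\min(\sqrt{2s/q},\vartheta_0)$. ∎

In particular, for $\log N\le s\le2N$, with probability at least $1-4e^{-s}$,
$$\epsilon|Z(f)|\le C\|f\|\sqrt s\,(\epsilon+s/N).\tag{5}$$

**Clipping.** Let $\ell=(\log N)^n$, and let $f$ be a mean-zero polynomial of degree at most $n$. Call a pattern **large** for $f$ if $|f(\xi)|>\ell\|f\|$. This has probability $N^{-\omega(1)}$.

Let $\bar f$ be $f$ clipped at $\pm\ell\|f\|$ and then centered. It is tame, and
$$|\bar f|\le2\ell\|f\|,\qquad\|\bar f\|\le\|f\|,\qquad\|\bar f\|_{L^j}\le2\|f\|_{L^j},\qquad\|\bar f-f\|\le N^{-\omega(1)}\|f\|.$$
A union bound over sets of $N$ patterns gives the following fact.

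**(L)** For a fixed family of at most $2^N$ such polynomials, with probability $1-N^{-\omega(1)}$ each has at most $N$ large patterns.

**Lemma 9.** Let $\mathcal P$ have $C_0/(2\log N)\le\epsilon^2\le2\alpha$. Put $H_{\mathcal P}=Nm^n+W_{\mathcal P}$ and $g=(\partial_iW_{\mathcal P}(\mathbf 1))_i$, and write $d=\operatorname{dist}(x,\mathbf 1)$. W.h.p.:

(a) for all $x\in\mathcal B$, $\ -(2n+1)d\le H_{\mathcal P}(x)-H_{\mathcal P}(\mathbf 1)-\langle g,x-\mathbf 1\rangle\le-d$;

(b) for all $x\in\mathcal B$ with $d\ge\rho N/2$, $\ H_{\mathcal P}(x)\le H_{\mathcal P}(\mathbf 1)-\rho N/4$;

(c) $\max_{\mathcal B}H_{\mathcal P}\ge H_{\mathcal P}(\mathbf 1)+N/\kappa$;

(d) for every $x$, at most $N/\kappa$ nonempty sets $A$ have $|\nabla_AH_{\mathcal P}(x)|>\kappa$.

*Proof.* (a) The signal loss $N(1-m^n)$ lies in $[2d,2nd]$. The function $\phi_x-\phi_{\mathbf 1}-\sum_i(x_i-1)\partial_i\phi_{\mathbf 1}$ involves only sets $S$ that contain two flipped neurons, so its norm is at most $Cd/N$.

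Apply (5) with $s=3d\log(eN/d)$, which permits a union bound over $x$. The nonlinear part of $W_{\mathcal P}$ is at most $Cd\sqrt{s/N}$ in absolute value. This is at most $d$ if $\rho_0$ is small.

(b) The same union bound gives $\langle g,x-\mathbf 1\rangle\le C\sqrt{ds}\,(\epsilon+s/N)$. On the stated range this is at most $d/2$, if $\rho_0$ and then $\alpha$ are small. Now use (a).

(c) The functions $f_{\{i\},\mathbf 1}$ have variance at least $c$, bounded third moments and pairwise covariances $O(1/N)$. The Berry–Esseen theorem in dimensions one and two approximates half-line and quadrant probabilities with error $O(q^{-1/2})$.

For large $C_0$, the events $\{g_i\le-(n+1)\}$ therefore have probability at least $2/\kappa$ and pairwise covariances $O(N^{-1/2})$. By Chebyshev's inequality, w.h.p. at least $\lceil N/\kappa\rceil$ of them occur. Flip that many of these neurons and use (a).

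(d) The signal satisfies $|\nabla_A(Nm^n)|\le C$. Let $j=\lceil N/\kappa\rceil$. Apply (3) and (5) with $s=2N$ to all $x$ and all $w$ with $j$ nonzero entries, each equal to $\pm1$. Any $j$ of the numbers $|\nabla_AW_{\mathcal P}(x)|$ then sum to at most $C\sqrt{jN}<j\kappa/2$. ∎

Lemma 9 applies to both $H$ and $H^+$.

### A.2 Proof of Lemma 4 (Few Low-Energy States)

Let $b$ be independent and uniform on $[0,\sqrt N]$, and let $\pi\propto e^{V+bm}$ on $\mathcal B$. Since $\frac{d}{db}\pi(m)=\operatorname{Var}_\pi(m)$, we have $\mathbb E\operatorname{Var}_\pi(m)\le N^{-1/2}$.

Draw $x^1,x^2,x^3$ independently from $\pi$. Let $a_j$ count the neurons at which $x^j$ differs from both other samples. Put
$$D=a_1+a_2=\operatorname{dist}(x^1,x^2),\qquad d_0=\sqrt\kappa\,N/\beta^2,\qquad\Psi=1_{\{D\ge d_0\}}\,a_1a_2/D^2 .$$
We show that $\pi^{\otimes3}(\Psi)\ge N^{-o(1)}$ whenever the conclusion fails, and that $\mathbb E\Psi\le\kappa^{-1/4}N^{o(1)}$. Markov's inequality then proves the lemma.

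**Step 1: Failure makes $\Psi$ large.** Let $\Gamma=e^{\sqrt{\log N}}$. If the conclusion fails, every atom of $\pi$ is at most $\exp(\sqrt N-\kappa N/\beta^2)$. Every ball of radius $\Gamma d_0$ then has mass at most $1/N$.

Let $r_j=N\Gamma^{-j}$, and let $p_j$ be the largest mass of a ball of radius $r_j$. Take the first $j$ with $p_{j+1}\le p_j/4$, so that $p_i\ge4^{-i}$ for $i\le j$. The radii fall below $\Gamma d_0$ within $\sqrt{\log N}+1$ steps. Hence $r_{j+1}>d_0$ and $p_j\ge N^{-o(1)}$.

With probability at least $3p_j^3/8$, the three samples lie in a heaviest ball of radius $r_j$ and are pairwise more than $r_{j+1}$ apart. In that case two of $a_1,a_2,a_3$ exceed $r_{j+1}/2$. By symmetry,
$$\pi^{\otimes3}(\Psi)\ge p_j^3/(128\Gamma^2)\ge N^{-o(1)}.$$

**Step 2: A test polynomial.** For $v=(x^1-x^2)/2$ define
$$y_v(\xi)=\frac{1_{\{D\ge d_0\}}}{D^2N^{n-2}}\sum_{i_1,\dots,i_n\text{ distinct}}v_{i_1}v_{i_2}\,\xi_{i_1}\cdots\xi_{i_n}.$$
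Then $|y_v|\le1$ on the cube, $\|y_v\|\le CN^{1-n/2}/D$, and
$$y_v(x)=1_{\{D\ge d_0\}}\big(\langle v,x\rangle/D\big)^2m(x)^{n-2}+O(1/d_0).$$
The squared factor is $1$ at $x^1$ and $x^2$, and is $1-4a_1a_2/D^2$ at $x^3$. Using $m\ge1/2$ on $\mathcal B$ and the variance bound, we get
$$Y:=\mathbb E\big[y_v(x^1)+y_v(x^2)-2y_v(x^3)\big]\ge c\,\mathbb E\Psi-CN^{-1/4}.\tag{6}$$

**Step 3: Adding one pattern.** Let $q=|\mathcal P_0|=N^{n-1-o(1)}$. Let $\mathbb Q$ be the law of $(z,x^1,x^2)$ given the patterns and $b$. Let $\mathbb Q^+$ be the corresponding law after a new pattern $\xi$ is added to the bulk.

The $q+1$ bulk patterns are exchangeable. Apply Lemma 8 with $s=3D\log N$ to each of the at most $(2N)^D$ vectors $v$ with support size $D$. This gives
$$\mathbb E\,\mathbb Q^+[\bar y_v(\xi)]\le(q+1)^{-1/2}\,\mathbb E\max_vZ(\bar y_v)\le N^{1-n+o(1)}\sqrt{N/d_0}.\tag{7}$$

Define $\mathbb Q^c$ like $\mathbb Q^+$, but with $\phi_x(\xi)$ replaced by its value $\psi_x$ clipped at $\pm\ell\|\phi_x\|$. Write $\nu$ for the law of $z$ under $\mathbb Q$. Expanding the exponentials gives
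$$\frac{d\mathbb Q^c}{d\mathbb Q}=1+N^{1-n/2}\Big[\beta\big(\psi_{x^1}+\psi_{x^2}-2\pi(\psi)\big)+\beta'\big(\psi_z-\nu(\psi)\big)\Big]+O(\beta^2\ell^2N^{2-n}).$$
Multiply by $\bar y_v(\xi)$ and integrate first over $\xi$, which is independent of $\mathbb Q$. The constant term vanishes, and (4) gives
$$\mathbb E\,\mathbb Q^c[\bar y_v(\xi)]=N^{1-n}\Big(n!\,\beta Y+O(\beta')+O\big(\beta^2\ell^3N^{2-n/2}/d_0\big)\Big).\tag{8}$$

It remains to compare $\mathbb Q^+$ with $\mathbb Q^c$. Let $\mathcal U$ be the set of $x$ such that $\xi$ is large for $\phi_x$. Two Gibbs measures whose weights agree outside $\mathcal U$ are at total variation distance at most the sum of their masses on $\mathcal U$. Couple $z$ first and then $x^1,x^2$. The distance between $\mathbb Q^+$ and $\mathbb Q^c$ is thus at most
$$C\,(\mathbb Q^++\mathbb Q^c)(z\in\mathcal U\text{ or }x^1\in\mathcal U).$$
The $\mathbb Q^+$ term has mean $O(N/q)$, by exchangeability and (L). The $\mathbb Q^c$ term has mean $N^{-\omega(1)}$, because $\mathbb Q^c\le2\mathbb Q$. So the left sides of (7) and (8) differ by at most $C(N/q)\ell N^{1-n/2}/d_0$.

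Divide by $\beta N^{1-n}$ and use $n\ge3$, $\beta\le t^{-7}$ and $d_0\ge Nt^{14}$. We obtain
$$Y\le N^{o(1)}\big(\kappa^{-1/4}+\kappa^{-1}+t^{-21}N^{-1/2}\big).$$
Together with (6), this is the required bound on $\mathbb E\Psi$. ∎

### A.3 Proof of Proposition 5 (A Large Separated Family)

Let $\tau=t^4$, $\operatorname{ex}(x)=\max_{\mathcal B}H-H(x)$ and $\Delta=2\kappa^2Nt^{12}$. Put $\mathcal S=\{x\in\mathcal B:\operatorname{ex}(x)\le\Delta\}$. Lemma 4 with $a=\beta'=0$ gives, w.h.p.,
$$\sum_{x\in\mathcal B}e^{-\operatorname{ex}(x)/(2\tau)}\le e^{4\kappa Nt^8},\qquad\text{and hence}\qquad\log|\mathcal S|\le2\kappa^2Nt^8.\tag{9}$$
By Lemma 9(b), $\mathcal S$ lies within distance $\rho N/2$ of $\mathbf 1$. Let $\mathcal G\subseteq\mathcal S$ be the set of states that satisfy the third condition of the proposition. Both sets depend only on $\mathcal P_0$.

Draw $z$ from $\nu\propto e^{H^+/\tau}$ on $\mathcal B$. Write $W_*=W_{\mathcal P_*}$ and $g_*=(\partial_iW_*(\mathbf 1))_i$. The group $\mathcal P_*$ makes up a fraction $\varphi\in[t^{12},t^{12}N^{o(1)}]$ of $\mathcal P_0\cup\mathcal P_*$, and $\nu$ is symmetric in all these patterns.

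**Step 1: $z$ nearly maximizes $H$.** Let $\nu_0\propto e^{H/\tau}$ on $\mathcal B$. The relative entropies satisfy
$$\mathrm{KL}(\nu\|\nu_0)+\mathrm{KL}(\nu_0\|\nu)=\big(\nu(W_*)-\nu_0(W_*)\big)/\tau .$$
Independence gives $\mathbb E\nu_0(W_*)=0$. Exchangeability and (5) give
$$\mathbb E\nu(W_*)=\varphi\,\mathbb E\nu(W_{\mathcal P_0\cup\mathcal P_*})\le C\varphi N .$$
So w.h.p. $\mathrm{KL}(\nu\|\nu_0)\le\kappa Nt^8$. By the entropy inequality and (9),
$$\nu(\operatorname{ex})/(2\tau)\le\mathrm{KL}(\nu\|\nu_0)+\log\nu_0\big(e^{\operatorname{ex}/(2\tau)}\big)\le5\kappa Nt^8 .$$
Hence $\operatorname{ex}(z)\le\Delta/2$ w.h.p.

**Step 2: $z$ is close to $\mathcal G$.** Draw $x$ from $\pi\propto e^V$ on $\mathcal B$, where $V=H/\lambda-\operatorname{dist}(\cdot,z)$. Apply Lemma 4 to $V/2$, with $\beta'=1/\tau$. W.h.p. the Shannon entropy of $\pi$ satisfies
$$\operatorname{Ent}(\pi)\le2\log\sum_x\pi(x)^{1/2}\le8\kappa Nt^{14}.$$
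Since $\pi(\max V-V)\le\operatorname{Ent}(\pi)$, w.h.p. $V(x)\ge V(z)-\kappa^2Nt^{14}$. With Step 1 this gives $\operatorname{ex}(x)+\lambda\operatorname{dist}(x,z)\le\Delta$. Thus $x\in\mathcal S$ and $\operatorname{dist}(x,z)\le2\kappa^2Nt^5$.

All neighbors of a point of $\mathcal S$ lie in $\mathcal B$. At such a point,
$$\pi(x_i\mid x_{-i})=\big(1+e^{-2x_i\partial_iV}\big)^{-1},\qquad\partial_iV=\partial_iH/\lambda+z_i/2 .$$
If $x_i\partial_iH<\lambda$, then $-\log\pi(x_i\mid x_{-i})\ge1/25$. The conditional entropies of the $x_i$ given $x_{-i}$ sum to at most $\operatorname{Ent}(\pi)$. By Markov's inequality, w.h.p. there are at most $\kappa^2Nt^{14}$ such neurons.

If $x_i\partial_iH<-2\lambda\log N$, the conditional probability is at most $N^{-2}$. So w.h.p. no neuron has this property, and $x\in\mathcal G$.

**Step 3: $z$ is correlated with $\mathcal P_*$.** With probability at least $1-(2/e)^N$ we have $H^+(z)\ge\max_{\mathcal B}H^+-\tau N$. Lemma 9(a) and (c), applied to $H^+$, give
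$$\sum_{\mu\in\mathcal P_0\cup\mathcal P_*}b_\mu\ge\frac N{2\kappa},\qquad b_\mu:=N^{-(n-1)/2}f_{z-\mathbf 1,\mathbf 1}(\xi^\mu).$$
By (L), all but $N$ of the $|b_\mu|$ are at most $C\ell N^{1-n/2}$. W.h.p. no pattern is large for any $f_{\{i\},\mathbf 1}$, so every $|b_\mu|$ is at most $C\ell$. Thus $\sum b_\mu^2\le C\ell^2N$.

Given $z$ and the unordered collection of patterns, $\mathcal P_*$ is a uniformly random subset of its size. Its share of the sum has mean $\varphi\sum b_\mu$ and variance at most $\sum b_\mu^2$. Therefore w.h.p.
$$\langle g_*,z-\mathbf 1\rangle\ge Nt^{12}/(4\kappa).\tag{10}$$

**Step 4: Chaining.** Let $d_j=N2^{-j}$ for $0\le j\le j_*$, where $2\kappa^2Nt^5\le d_{j_*}<4\kappa^2Nt^5$. Using $\mathcal P_0$ only, choose a maximal subset $\mathcal N_j$ of $\mathcal G$ with pairwise distances greater than $d_j$.

Link each point of $\mathcal N_j$ to a point of $\mathcal N_{j-1}$ within distance $2d_j$, and link the single point of $\mathcal N_0$ to $\mathbf 1$. By Steps 1 and 2, $z$ lies in $\mathcal S$ and within distance $2d_{j_*}$ of $\mathcal N_{j_*}$.

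Condition on $\mathcal P_0$. Apply (3) and (5) for $\mathcal P_*$ to all links, and to all pairs in $\mathcal S$ within distance $2d_{j_*}$. By (9), the values of $s$ that are needed satisfy $s/N\le t^6$. Hence w.h.p.
$$\langle g_*,z-\mathbf 1\rangle\le Ct^6\sum_{j\le j_*}\sqrt{d_j\big(\log|\mathcal N_j|+\log N\big)}+C\kappa^2Nt^{25/2}.$$
The last term is negligible compared with (10). So some $j$ has $d_j\log|\mathcal N_j|\ge N^2t^{12}\kappa^{-3}$. By (9), $d_j\ge Nt^5$ and $\log|\mathcal N_j|\le Nt^7$. Take $\mathcal X=\mathcal N_j$. ∎

### A.4 Proof of Lemma 6 (Steering)

Put $\eta=t^{1/2}$.

**Step 1: Nearly orthogonal subfamilies.** Choose $P\subseteq[N]$ with $|P|\le2N/3$ that contains at least a quarter of the disagreements of every pair in $\mathcal X$. A uniformly random set works, since $\log|\mathcal X|=o(d)$.

A subset of $\mathcal X$ is a **star** of radius $r\le1$ if, for some $o\in[-1,1]^P$, the vectors $v_x=x|_P-o$ satisfy
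$$r^2N/4\le|v_x|^2\le r^2N,\qquad|\langle v_x,v_{x'}\rangle|\le\eta r^2N\quad(x\ne x').$$
Distinct members satisfy $d\le\operatorname{dist}(x,x')\le4r^2N$. In particular $r^2\ge t^5/4$ if the star has two members.

We claim that a set containing no star of size $T$ has at most $(2T)^{\lceil\eta^{-2}\log N\rceil}$ elements. Consider its restrictions to $P$ that lie in a Euclidean ball of radius $R=r\sqrt N$ around $o$. Take a maximal star among them with this center and radius.

Every point $o+v$ under consideration has either $|v|<R/2$ or $|\langle v,v_x\rangle|>\eta R^2$ for some member $x$ of the star. In the second case it is within $R\sqrt{1-\eta^2}$ of $o+\eta v_x$ or $o-\eta v_x$. Projecting these centers onto $[-1,1]^P$ does not increase the distances. So $2T$ balls of radius $R\sqrt{1-\eta^2}$ cover the points. Iterating from $R=\sqrt N$ until $R<1$ proves the claim.

Let $T=\lceil\exp(4C_1Q^2N/d)\rceil+1$, with $C_1\ge1$ fixed in Step 2. The hypotheses give $\eta^{-2}\log N\log T=o(\log|\mathcal X|)$. We can therefore extract at least $|\mathcal X|/(2T)$ disjoint stars of size $T$.

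We will show that each star contains a suitable member with probability at least $1-\frac12\exp(-t^2Q^2)$. By Markov's inequality, at least half of the stars then do, with the probability stated in the lemma. This suffices because $|\mathcal X|/(4T)\ge|\mathcal X|^{1/2}$.

Fix a star of radius $r$ and put $\Lambda=C_1Q^2/r^2$. Keep one member $x_0$ as a reference and $\lceil e^\Lambda\rceil$ others as candidates. The hypotheses imply
$$\Lambda\ge Q^2\ge t^{-4},\qquad\Lambda^{n-1}\le\eta^2q.\tag{11}$$

**Step 2: A polynomial for each candidate.** Let $U_x$ be the union of the sets $A$ with $u^x_A\ne0$, so $|U_x|\le nNt^{13}$. Define the linear form
$$\chi_0(\xi)=\frac{\sum_{i\in P\setminus U_x}v_{x,i}\,\xi_i}{\sum_{i\in P\setminus U_x}v_{x,i}\,(x_i-x_{0,i})}.$$
The denominator is $|v_x|^2-\langle v_x,v_{x_0}\rangle+O(|U_x|)\ge r^2N/5$. So $\chi_0$ has coefficients $O(1/(r^2N))$, norm $O(1/(r\sqrt N))$ and values $O(1/r)$. Also $\chi_0(x)-\chi_0(x_0)=1$.

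Let $\chi_1,\dots,\chi_{n-2}$ be the averages of $\xi_i$ over disjoint subsets of $\{i\notin P\cup U_x:x_i=x_{0,i}=1\}$, each of size at least $N/(8n)$. Put
$$Y_A=N^{(1-|A|)/2}\,\xi_A\,\chi_0\chi_1\cdots\chi_{n-1-|A|},\qquad y_x=\frac{N^{(n-1)/2}}{n!}\sum_{A:\,u^x_A\ne0}u^x_AY_A .$$
These $Y_A$ are multilinear, homogeneous of degree $n$ and mutually orthogonal. Hence $\|y_x\|^2\le CQ^2/r^2$. We fix $C_1$ so that this is at most $2\Lambda$.

For distinct candidates,
$$|\langle y_x,y_{x'}\rangle|\le C\eta\Lambda.\tag{12}$$
To see this, delete the variables of $U_x\cup U_{x'}$ from both forms $\chi_0$. Each polynomial changes by a relative amount $O(t^4)$ in $L^2$. The two forms then share no variable with any other factor, so the inner product factorizes. Their correlation is $O(\eta)$ by the star property.

We next compute the derivatives. We have $\nabla_AY_A(x)-\nabla_AY_A(x_0)=1$. For $B\ne A$, each index of $B\setminus A$ must differentiate a different linear form, so on the cube
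$$|\nabla_BY_A|\le Cr^{-2}N^{-|A\triangle B|/2}.$$
The terms of $\sum_{A\ne B}u^x_A\nabla_BY_A$ fall into three classes.

- Terms with $|A\triangle B|\ge2$ total at most $Cr^{-2}N^{-1}\sqrt{Nt^{13}}\,Q\le1$.
- Terms with $A=B\setminus\{j\}$ total at most $Cr^{-2}Q/\sqrt N\le1$.
- Terms with $A=B\cup\{j\}$ give a vector indexed by $B$ whose Euclidean norm is at most $Cr^{-2}t^{13/2}Q\le\sqrt\eta\,Q$, by Cauchy–Schwarz.

Let $h=\lceil\eta Q^2/\kappa\rceil$. For a vector indexed by $\mathcal A$, let $|\cdot|_{(h)}$ be the Euclidean norm of its $h$ entries of largest absolute value. By (4),
$$\Big|\big(\langle y_x,f_{A,x}-f_{A,x_0}\rangle\big)_A-u^x\Big|_{(h)}\le C\sqrt\eta\,Q.\tag{13}$$

**Step 3: Selecting a candidate.** Attach to each pattern independent auxiliary signs $\zeta_x$, one for each candidate. Put
$$e_x=(\bar y_x+a_x\zeta_x)/\sqrt{2\Lambda},$$
with $a_x\ge0$ chosen so that $\|e_x\|=1$. Then $|e_x|\le3\ell$. By (12), distinct $e_x$ have correlation at most $C\eta$. We claim that
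$$\max_xZ(e_x)\ge(1-C\eta)\sqrt{2\Lambda}\tag{14}$$
with probability at least $1-\exp(-c\eta^2\Lambda/\ell^2)$.

Consider a centered Gaussian vector with the same covariance. The Sudakov–Fernique inequality [19] says that larger increment variances give a larger expected maximum. Comparison with independent Gaussians therefore gives an expected maximum of at least $\sqrt{1-C\eta}\,(\sqrt{2\Lambda}-1)$.

Replace the maximum by $\vartheta^{-1}\log\sum_x\exp(\vartheta\,\cdot)$ with $\vartheta=\sqrt\Lambda/\eta$. This costs $O(\eta\sqrt\Lambda)$. Now replace the $q$ summands by Gaussian ones, one at a time. The first two Taylor terms have equal expectations.

The third derivative in a direction $w$ is at most $8\vartheta^2$ times a Gibbs average of $|w_x|^3$. By (11), $\vartheta\ell\le\sqrt q$. Apply Jensen's inequality to the normalizer and then Hölder's inequality. For both kinds of summand, the expectation of this average is at most $C\ell^3q^{-3/2}$.

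The total replacement error is thus at most $C\vartheta^2\ell^3/\sqrt q\le\eta\sqrt\Lambda$, again by (11). Finally, one pattern with its signs changes the maximum by at most $6\ell/\sqrt q$. The bounded differences inequality gives (14).

**Step 4: The selected candidate is suitable.** A standard net argument gives a set $\mathcal W$ of at most $(5N^n)^h\le e^{\eta Q^2/2}$ unit vectors such that $|b|_{(h)}\le2\max_{w\in\mathcal W}\langle w,b\rangle$ for all $b$.

For a candidate $x$ and $w\in\mathcal W$, put $f=(f_{w,x}-f_{w,x_0})/(C_2r)$. By (3) we can choose $C_2$ so that $\|f\|\le1$. The variable $X=e_x+\sqrt\eta\,f$ is tame, and
$$\|X\|\le1+\sqrt\eta\,\langle e_x,f\rangle+\eta/2 .$$
Apply Lemma 8 with $s=(1+\eta)\Lambda$ and use (11). With probability at least $1-4e^{-\eta\Lambda/2}$, all pairs $(x,w)$ satisfy
$$Z(e_x)+\sqrt\eta\,Z(f)\le\sqrt{2\Lambda}\,\big(1+\sqrt\eta\,\langle e_x,f\rangle+C\eta\big).$$
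For the maximizer $x$ in (14), subtraction gives $Z(f)\le\langle\bar y_x,f\rangle+C\sqrt{\eta\Lambda}$. Multiplying by $C_2r$, we get
$$Z(f_{w,x}-f_{w,x_0})\le\langle y_x,f_{w,x}-f_{w,x_0}\rangle+C\sqrt\eta\,Q\qquad(w\in\mathcal W).$$
Lemma 8 with $s=\eta Q^2$ also gives $Z(f_{w,x_0})\le C\sqrt\eta\,Q$ for all $w\in\mathcal W$, with probability at least $1-2e^{-\eta Q^2/2}$.

Together with (13), these bounds show that $b=(Z(f_{A,x}))_A-u^x$ satisfies
$$|b|_{(h)}\le C\sqrt\eta\,Q\le Q\kappa^{-2}.$$
Let $b'$ consist of the $h$ largest entries of $b$, and let $b''$ be the rest. Then $|b''|_\infty\le C\sqrt\eta\,Q/\sqrt h\le\kappa$. The three failure probabilities sum to at most $\frac12\exp(-t^2Q^2)$. ∎

### A.5 Proof of Theorem 1 (Embedded Networks)

Condition on a bulk for which Proposition 5 and Lemma 9(d) hold. Fix an admissible $G$ and put
$$\theta=\frac{t^{14}N^{1-k/2}}{K\sqrt L},\qquad R_j=\sqrt N\,t^{14}\kappa^{2-j},\qquad Q_*=t^{-2}\sqrt M .$$
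Let $J$ be the least index with $R_J\le\theta/4$. Since $\theta\ge N^{-n}$, the number $J$ is bounded in terms of $n$ and $\delta$. From (1) we have $L\le N^{1/3}$, $L^k\le N^{2/3}$ and $M\le\sqrt N$.

**Step 1: The request.** For each $x\in\mathcal X$, use Lemma 9(d) to choose a set $I=I(x)$ of $L$ neurons such that $|\nabla_AH(x)|\le\kappa$ for every $A$ that meets $I$. Regard $G$ as a function of these neurons. Define $u\in\mathbb R^{\mathcal A}$ by
$$u_{\{i\}}=\lambda x_i-\partial_iH(x)\quad\text{if }i\notin I\text{ and }x_i\partial_iH(x)<\lambda,$$
$$u_A=\nabla_A(\theta G-H)(x)\quad\text{if }A\subseteq I\text{ and }1\le|A|\le k,$$
with all other entries zero. At most $Nt^{13}$ entries are nonzero. Since $\sum_{A\ne\emptyset}(\partial_AG)^2\le2^nK^2L$,
$$|u|\le3\kappa\sqrt N\,t^{14}\log N+C\theta N^{(k-1)/2}K\sqrt L+\kappa N^{1/3}\le R_0 .$$

**Step 2: Splitting the reserve.** Divide $\mathcal P_1$ into $J$ groups. For $j\ge2$, group $j$ has strength
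$$\epsilon_j=\min(\epsilon_0/\kappa,\ R_{j-1}/Q_*).$$
Group 1 takes the remaining patterns, so $\epsilon_1\in[\epsilon_0/2,\epsilon_0]$. The numbers $Q_j=R_{j-1}/\epsilon_j$ lie in $[Q_*,\sqrt N\,t^7\kappa^5]$.

Lemma 6 requires $\epsilon_j^2\ge(Q_j^2t^{-6}/N)^{n-1}$. If $\epsilon_j\ge\epsilon_0/\kappa$, this follows from $t^{14}\kappa^{-6}\ge(t^8\kappa^{10})^2$. Otherwise $Q_j=Q_*$ and $\epsilon_j\ge\theta/(4Q_*)$, so it suffices that
$$t^{22+10n}N^{n+1-k}\ge16K^2LM^n .$$
This holds because (1) bounds the right side by $16N^{n+1-k-\delta}$.

**Step 3: Iteration.** Let $\mathcal T=\{A\subseteq I:1\le|A|\le k-1\}$, so $|\mathcal T|\le M$. Set $u^0=u$. In round $j$, apply Lemma 6 to group $j$ and the surviving states, with $Q=Q_j$ and requests $u^{j-1}/\epsilon_j$. For each new survivor put
$$u^j=-\epsilon_j\big(b'+b''1_{\mathcal T}\big).$$
This vector has at most $Q_j^2+M\le Nt^{13}$ nonzero entries, and
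$$|u^j|\le R_{j-1}(\kappa^{-2}+\kappa t^2)\le R_j .$$
Each round at most halves the logarithm of the size of the family. The hypotheses of Lemma 6 therefore persist through all $J$ rounds.

The derivatives contributed by group $j$ equal $u^{j-1}-u^j+\epsilon_jb''1_{\mathcal T^c}$. Summing over $j$, every final survivor satisfies
$$|\nabla_AW_{\mathcal P_1}(x)-u_A|\le\begin{cases}\theta/4,&A\in\mathcal T,\\ \theta/4+J\epsilon_0\kappa\le\lambda/4,&A\in\mathcal A\setminus\mathcal T.\end{cases}$$

The failure probability is at most $J\exp(-t^{-2}M)$. A network is a sum of at most $KL$ signed monomials, so at most $\exp(CM\log N)$ networks share the parameters $(L,K,k)$. A union bound therefore covers all admissible networks.

For $|A|=n$ the function $f_{A,x}=n!\,\xi_A$ does not depend on $x$. By (5), w.h.p. $|\nabla_AW_{\mathcal P_1}|\le1$ for all such $A$.

**Step 4: The whole face.** Put $\tilde F=F-\theta G$. At a final survivor $x$ we have shown that:

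- $x_j\partial_j\tilde F(x)\ge3\lambda/4$ for $j\notin I$;
- $|\nabla_A\tilde F(x)|\le\theta/4$ for $A\in\mathcal T$;
- $|\nabla_A\tilde F(x)|\le2\kappa$ for every other $A$ that meets $I$.

If $x'$ agrees with $x$ outside $I$, multilinearity gives
$$\partial_j\tilde F(x')=\sum_{A\subseteq I\setminus\{j\}}N^{-|A|/2}\,\nabla_{A\cup\{j\}}\tilde F(x)\,(x'-x)_A .$$
Let $\gamma=2L/\sqrt N\le2N^{-1/6}$. For $j\notin I$ we get
$$x'_j\partial_jF(x')\ge3\lambda/4-C\kappa\gamma\ge\lambda/2\ge N^{-\delta}.$$
For $j\in I$ we get
$$|\partial_j\tilde F(x')|\le\tfrac\theta4(1+C\gamma)+C\kappa\gamma^{k-1}\le\theta/2,$$
because $\gamma^{k-1}/\theta\le Ct^{-14}M\sqrt{L/N}\le Ct^{-14}N^{-\delta/2}$.

So the face through $x$ with free set $I$ carries $G$, and it lies within distance $\rho N$ of $\mathbf 1$. Different survivors give disjoint faces, since $d>2L$. The logarithm of their number is at least $2^{-J}Nt^{12}\kappa^{-3}\ge N^{1-\delta}$. ∎

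### A.6 Proof of Theorem 2 (Convergence Time)

**Part (a).** Let $W$ be the contribution of all non-target patterns. For small $c_0$, (5) with $s=2\log N$ shows that w.h.p. $|\partial_iW(\mathbf 1)|\le1/2$ for all $i$. For small $\rho_0$, the signal satisfies $\partial_i(Nm^n)\ge2$ on $\mathcal B$. Thus $\mathbf 1$ is a fixed point. Moreover, for $x\in\mathcal B$, the inequality $\partial_iF(x)\le0$ forces $\partial_iW(\mathbf 1)-\partial_iW(x)\ge1$.

Let $d=\operatorname{dist}(x,\mathbf 1)\ge1$, $j=\lceil d/4\rceil$ and $s=4d\log(eN/d)$. Apply (3) and (5), with a union bound over $x\in\mathcal B$ and over sets of $j$ neurons. W.h.p. any $j$ of these differences sum to at most
$$C\sqrt{jds/N}\le Cj\sqrt{s/N}<j .$$
So fewer than $d/4$ neurons have $\partial_iF(x)\le0$.

Inside $\mathcal B$, an update therefore lowers the distance with probability at least $3d/(4N)$ and raises it with probability at most $d/(4N)$. By the gambler's ruin estimate, a trajectory started within distance $\rho N$ leaves $\mathcal B$ with probability $O(3^{-\rho N})$. Until it leaves, the expected distance contracts by a factor $1-1/(2N)$ per update. After $\lceil4\log N\rceil$ sweeps, trajectories that have not left contribute at most $1/N$ to the expected distance. Markov's inequality completes the proof.

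**Part (b).** Let $L=\lceil2N^{1/3-\delta}\rceil$ and
$$G(\sigma)=2\sigma_1+\sum_{a=2}^{L-1}\sigma_a+\sum_{a=1}^{L-1}\sigma_a\sigma_{a+1}.$$
This network has $k=2$ and $K=3$. It is admissible and has no ties. If its first $j<L$ neurons equal $+1$ and the others equal $-1$, then neuron $j+1$ is the only unstable one.

Take a face that carries $G$ and start at $\sigma=-\mathbf 1$. The full DAM then has exactly one unstable neuron at each of $L$ successive states. Synchronous dynamics takes $L$ steps.

Under asynchronous updates the $L$ waiting times are independent and geometric, each with mean one sweep. A sweep in random order advances at least $j$ places with probability at most $1/j!$, and $\sum_{j\ge1}1/j!=e-1<2$. In both cases the law of large numbers gives at least $L/2$ sweeps with probability $1-o(1)$. ∎

### A.7 Proof of Theorem 3 (Synchronous Cycles)

Let $h=\lfloor N^{1/5-\delta}\rfloor$. Let $\varpi$ be a permutation of $[h]$ with one cycle of each prime length at most $\sqrt h$ and all other points fixed. On $4h$ neurons $a_i,b_i,c_i,c'_i$ define
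$$G=\sum_{i=1}^h\Big[-3c_ic'_i+(1+c_i)\,a_ib_i+(1-c_i)\,a_{\varpi(i)}b_i\Big].$$
This network has $k=3$ and $K=5$, and it is admissible for $n\ge4$.

The fields on $c_i$ and $c'_i$ have the signs of $-c'_i$ and $-c_i$. If all these neurons start at $+1$, they change sign together at every step. When they equal $+1$, a synchronous step exchanges $a_i$ with $b_i$. When they equal $-1$, it exchanges $a_{\varpi(i)}$ with $b_i$. No tie occurs.

Both maps are bijections, so the orbit is periodic. Two steps move the value of $a_i$ to $a_{\varpi(i)}$. Start with exactly one $a_i=+1$ on each cycle of $\varpi$. The period is then at least the product of the primes up to $\sqrt h$. By the prime number theorem this is
$$e^{(1+o(1))\sqrt h}\ge\exp(N^{1/10-\delta}).$$
By Theorem 1, the DAM has this cycle on a face within distance $\rho N$ of $\xi^1$. ∎
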